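# Lower Bounds on Matrix–Vector Products for Nonnegative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative iterations for nonnegative quadratic programming (NNQP) use the Hessian $Q$ only through products with its positive and negative parts. We determine how many such products a randomized algorithm needs when arithmetic is exact and all other computation is free. Let $Q\in\mathbb R^{n\times n}$ satisfy $Q\succeq I$ and $\||Q|\|\le\kappa$, with $n$ and $\kappa$ above an absolute constant. Reducing the objective error by a factor $\varepsilon\in[e^{-\kappa},1/2]$ takes $\min\{n,\kappa^{2/5}\log^{4/5}(1/\varepsilon)\}$ products in the worst case, up to a factor $O(\log^{4/5}n)$. A power of $\log n$ is unavoidable: once $\log n\ge C\kappa\log^3(\kappa/\varepsilon)$, the number is $\Theta(\sqrt\kappa\log(1/\varepsilon))$. Both lower bounds hold for entrywise nonnegative matrices. The second also shows that approximating a weighted graph Laplacian spectrally takes at least $(\log n)^{1/2-o(1)}$ products.

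## 1. Introduction

Imaging problems often lead to a least squares fit $\min\|Ax-y\|^2$ over $x\ge0$, with a matrix that is applied to vectors but never stored. With $Q=A^TA$ and $h=A^Ty$, this is the NNQP
$$
\min_{x\ge0}\ F(x)=\tfrac12x^TQx-x^Th. \tag{1}
$$
Let $Q^+$ and $Q^-$ be the entrywise positive and negative parts of $Q$, and let $|Q|=Q^++Q^-$.

For nonnegative data, the image space reconstruction algorithm [2] uses the update
$$
x_i\leftarrow x_i\,\frac{h_i}{(Qx)_i}.
$$
Sha, Lin, Saul and Lee [3] and Brand and Chen [4] extended it to data of both signs. Xiao and Chen [1] proposed
$$
x_i\leftarrow x_i\,\frac{2(Q^-x)_i+h_i^++\delta}{(|Q|x)_i+h_i^-+\delta}. \tag{2}
$$
They prove that (2) decreases $F$ by means of an auxiliary function built from $|Q|$, and they identify $Q^-x$ and $|Q|x$ as the main cost of a step. They give no rate.

The condition number suited to their auxiliary function is $\kappa=\||Q|\|/\lambda_{\min}(Q)$. For example, suppose that $Q$ is nonnegative with row sums $\kappa$, that $\lambda_{\min}(Q)=1$, and that $h=Q\mathbf 1$. The Jacobian of (2) at the solution is then $I-Q/(\kappa+\delta)$, so the slowest mode needs about $\kappa$ steps to shrink by a constant factor. We ask how far any method built from the same products can improve on this.

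Write $\ell=\log(1/\varepsilon)$. Accelerated gradient projection uses $O(\sqrt\kappa\,\ell)$ products. For general positive definite matrices, with the ordinary condition number and the oracle $v\mapsto Qv$, this order is optimal. Nemirovski and Yudin [5] proved it for deterministic methods. Randomized lower bounds were given in [6, 7], and the full order was obtained by Dereziński, Epperly and Meyer [8] and by Shamir [9].

These randomized bounds use randomly rotated matrices with entries of both signs, and their oracle does not supply $|Q|v$. They do not settle our question, and signs can matter a great deal. A graph Laplacian, for instance, can be approximated spectrally from polylogarithmically many products [10].

Let $T$ be the number of products that a randomized algorithm needs, as in Definition 2.1. For $n,\kappa\ge C$ and $e^{-\kappa}\le\varepsilon\le1/2$, we prove
$$
c\min\Big\{n,\frac{\kappa^{2/5}\ell^{4/5}}{\log^{1/5}\kappa}\Big\}\le T\le C\min\big\{n,\ \kappa^{2/5}\ell^{4/5}\log^{3/5}n\big\}. \tag{3}
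$$
Thus the square-root law fails in polynomial dimension. The upper bound counts products only, and its other work is heavy. We also prove that the square-root law returns in exponential dimension:
$$
T\ge c\sqrt\kappa\,\ell\qquad\text{if }\log n\ge C\kappa\log^3(\kappa/\varepsilon). \tag{4}
$$
For fixed $\varepsilon$, the least dimension in which this lower bound holds is therefore $\exp(\kappa^{\Theta(1)})$.

Section 2 defines the model and proves (3) and (4). Section 3 applies (4) to the two sign structures that occur in the experiments of [1]. Section 4 lists what remains open.

## 2. Query Bounds and Their Analysis

Throughout, $c$ and $C$ are positive absolute constants whose values may change. Norms are Euclidean or spectral unless marked, $\|z\|_Q^2=z^TQz$, and $\circ$ is the entrywise product. Entropy $\mathrm H$ and mutual information $\mathrm I$ use natural logarithms.

### 2.1. Query Model

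**Definition 2.1.** Let $\mathcal C$ be the set of symmetric $n\times n$ matrices with $Q\succeq I$ and $\||Q|\|\le\kappa$. A *query* submits $v\in\mathbb R^n$ and receives $Q^+v$ and $Q^-v$ exactly. An algorithm is given $\kappa,\varepsilon,h$ and a start $x^0\ge0$. It chooses queries adaptively by any measurable randomized rule. With probability at least $2/3$, it must return $x\ge0$ such that
$$
F(x)-F^*\le\varepsilon\,(F(x^0)-F^*),
$$
where $F^*$ is the minimum in (1). We write $T(\varepsilon)$ for the least number of queries that suffices for all $Q\in\mathcal C$, $h$ and $x^0$. We write $T^+(\varepsilon)\le T(\varepsilon)$ for the same number when $Q$ is also entrywise nonnegative.

One step of (2) is one query. The next lemma holds for every subclass of $\mathcal C$.

**Lemma 2.2.** *Suppose that $k$ queries suffice for accuracy $\varepsilon$.*

*(a) For any $b$, with $k+1$ queries and probability at least $2/3$, one can find $z$ such that $\|z-Q^{-1}b\|_Q^2\le\varepsilon\,b^TQ^{-1}b$.*

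*(b) For any integer $j\ge1$, $5j(k+2)$ queries suffice for accuracy $\varepsilon^j$.*

*Proof.* (a) Scale $b$ to unit length, query $\mathbf 1$, and set $h=Q\mathbf 1+b$ and $x^0=\mathbf 1$. The unconstrained minimizer $x^*=\mathbf 1+Q^{-1}b$ is nonnegative because $Q\succeq I$. Hence $F(x)-F^*=\frac12\|x-x^*\|_Q^2$, and we return $z=x-\mathbf 1$.

(b) Restart repeatedly from the best point so far, using one query for each evaluation of $F$. The expected number of runs needed for $j$ successes is at most $3j/2$. By Markov's inequality, $5j$ runs suffice with probability at least $0.7$. ∎

In each lower bound we draw a matrix that, with high probability, is nonnegative and lies in $\mathcal C$. We answer every query by $(Qv,0)$ and stop the algorithm at its query budget. By averaging, we may fix its random seed. Instances of dimension less than $n$ are padded with an identity block.

### 2.2. A Lower Bound in Every Dimension

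We shall make a random $r\times r$ matrix nonnegative at the cost of a factor of about $\sqrt r$ in its norm. We therefore need a hard instance whose dimension is proportional to the number of queries, at every accuracy.

The Wishart Schur complement argument below comes from [7]; see [11] for a rectangular version. The residual recursion extends to all adaptive algorithms a calculation known for conjugate gradients [12].

**Lemma 2.3.** *Let $X$ be an $(r+p)\times r$ standard Gaussian matrix, where $r\ge8$ and $p\ge2$. Let $W=X^TX$, and fix a unit vector $b$. If a deterministic algorithm computes $z$ from at most $r/4-1$ products with $W$, then with probability at least $4/5$,*
$$
\|z-W^{-1}b\|_W^2>e^{-p-11}\,b^TW^{-1}b .
$$

*Proof.* Let $k=\lfloor r/4\rfloor$. After adding queries, we may assume that the queries $v_1,\dots,v_k$ are orthonormal and that $z$ lies in their span. Put $V_j=[v_1,\dots,v_j]$ and
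$$
W_j=W-WV_j(V_j^TWV_j)^{-1}V_j^TW,\qquad \rho_j=W_jW^{-1}b,
$$
so that $W_0=W$ and $\rho_0=b$. The first $j$ answers determine $W-W_j$. They also determine $\rho_j=b-WV_j(V_j^TWV_j)^{-1}V_j^Tb$.

Given the earlier answers, the $j$th answer is equivalent to $W_{j-1}v_j$. Bartlett's decomposition [13, §3.2], applied inductively, gives
$$
W_{j-1}v_j=\chi^2v_j+\chi g .
$$
Here, conditionally on the earlier answers, the following are independent:

- $\chi^2$, which is chi-square with $r+p-j+1$ degrees of freedom;
- $g$, which is standard Gaussian in $V_j^\perp$;
- $W_j$, which is Wishart on $V_j^\perp$ with $r+p-j$ degrees of freedom.

Write $\rho_{j-1}=\alpha v_j+w$ with $w\perp v_j$. Since $W_j=W_{j-1}-W_{j-1}v_jv_j^TW_{j-1}/\chi^2$, we obtain
$$
\rho_j=w-\alpha g/\chi .
$$

For a standard Gaussian $g\in\mathbb R^D$ with $D\ge5$, integrating the Laplace transform of $\|u+g\|^2$ gives
$$
\mathbb E\|u+g\|^{-2}=\frac12\int_0^1s^{D/2-2}e^{-\|u\|^2(1-s)/2}\,ds\le\frac1{\|u\|^2+D-4},
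$$
where we used $s\le e^{-(1-s)}$. Thus, given the past and $\chi$, the mean of $\|\rho_j\|^{-2}$ is at most
$$
\big(\|w\|^2+\alpha^2(r-j-4)/\chi^2\big)^{-1}.
$$
This is concave in $\chi^2$. Jensen's inequality and $r-j-4\ge r/4$ yield
$$
\mathbb E\|\rho_j\|^{-2}\le\frac{r+p-j+1}{r-j-4}\,\mathbb E\|\rho_{j-1}\|^{-2}\le e^{4(p+5)/r}\,\mathbb E\|\rho_{j-1}\|^{-2}.
$$
Hence $\mathbb E\|\rho_k\|^{-2}\le e^{p+5}$.

The least value of $\|z-W^{-1}b\|_W^2$ over the span of $V_k$ is $\rho_k^TW_k^{-1}\rho_k$, with the inverse taken on $V_k^\perp$. Given the answers, this has the law of $\|\rho_k\|^2/\chi^2_{p+1}$ [13, §3.2]. Likewise $b^TW^{-1}b$ has the law of $1/\chi^2_{p+1}$. Therefore
$$
\mathbb E\|z-W^{-1}b\|_W^{-2}\le(p+1)e^{p+5},\qquad \mathbb E\,b^TW^{-1}b=\frac1{p-1}.
$$
With probability at least $4/5$, neither variable exceeds ten times its bound. Their product is then at most $300e^{p+5}<e^{p+11}$. ∎

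**Theorem 2.4 (Lower Bound).** *For $n,\kappa\ge C$ and $e^{-\kappa}\le\varepsilon\le1/2$,*
$$
T^+(\varepsilon)\ge c\min\{n,\ \kappa^{2/5}\ell^{4/5}\log^{-1/5}\kappa\}.
$$

*Proof.* By Lemma 2.2(b) with $j\le32$, we may assume $\ell\ge22$. For a small constant $c_1$, let
$$
r=\big\lfloor\min\{n/2,\ c_1\kappa^{2/5}\ell^{4/5}\log^{-1/5}\kappa\}\big\rfloor,\qquad p=\min\{r,\lfloor\ell/2\rfloor\}.
$$
Draw $W$ as in Lemma 2.3. With probability at least $0.95$,
$$
\mu I\preceq W\preceq9rI\quad\text{and}\quad|W_{ij}|\le\tau\ \ (i\ne j),
\qquad\text{where }\mu=\frac{cp^2}{r},\ \ \tau=C\sqrt{r\log r}.
$$
The lower eigenvalue bound follows from $\mathbb E\|X^\dagger\|\le e\sqrt{r+p}/p$ [14, Proposition 10.2] and Markov's inequality. The other two bounds follow from the usual Gaussian norm estimate and Bernstein's inequality.

Set $R=9rI+\tau\mathbf 1\mathbf 1^T$ and
$$
Q=\frac1{2\mu}\begin{pmatrix}R+W&R-W\\R-W&R+W\end{pmatrix}.
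$$
The orthogonal map $(x,x')\mapsto(x+x',x-x')/\sqrt2$ turns $Q$ into $\mu^{-1}\operatorname{diag}(R,W)$. On the event above, $Q$ is nonnegative, $Q\succeq I$, and
$$
\|Q\|\le Cr^{5/2}\sqrt{\log r}\,/\,p^2.
$$
Note that $r\le\kappa^{6/5}$. If $p=\lfloor\ell/2\rfloor$, the right side is at most $\kappa$ when $c_1$ is small. If $p=r$, it is $O(\kappa^{3/5}\sqrt{\log\kappa})$, again at most $\kappa$. So $Q\in\mathcal C$.

Since $R$ is known, a product with $Q$ costs one product with $W$. Lemma 2.2(a), applied to the right-hand side $(b,-b)$, therefore solves $Wz=b$ to relative squared error $\varepsilon\le e^{-p-11}$. It uses $T^++1$ products and succeeds with probability at least $0.6$. Lemma 2.3 forces $T^++1>r/4-1$. ∎

### 2.3. A Matching Upper Bound

We first learn a preconditioner from products, as was done for other classes in [10]. The method is a conditional gradient iteration on shrinking balls (compare [15]) with sketched gradients. The bound on $|Q|$ is what makes entrywise accuracy of the sketch sufficient.

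**Lemma 2.5.** *Let $Q\in\mathcal C$, $n\ge C$ and $0<\lambda\le\kappa$. With $O((\kappa/\lambda)^2\log^3n)$ products and probability at least $2/3$, one can find a symmetric $B$ with $\|B-Q\|\le\lambda$.*

*Proof.* If $(\kappa/\lambda)^2\ge n$, read all columns of $Q$. Otherwise start from $B_0=0$ and $\eta=\kappa$, and repeatedly halve a known bound $\|B_0-Q\|\le\eta$. We describe one halving. The compact convex set
$$
\mathcal K=\{K=K^T:\ \||K|\|\le\kappa,\ \|K-B_0\|\le\eta\}
$$
contains $Q$ and, inductively, $B_0$.

Choose an even $p\in[\log n+2,\log n+4]$. Then $n^{1/p}\le3$, so the Schatten norm satisfies $\|\cdot\|\le\|\cdot\|_p\le3\|\cdot\|$. Ball, Carlen and Lieb [16] proved
$$
\tfrac12\big(\|E+D\|_p^2+\|E-D\|_p^2\big)\le\|E\|_p^2+(p-1)\|D\|_p^2 .
$$
Bounding $\|E-D\|_p^2$ below by its tangent at $E$ gives, for symmetric matrices,
$$
\|E+D\|_p^2\le\|E\|_p^2+2\|E\|_p^{2-p}\langle E^{p-1},D\rangle+2p\|D\|_p^2. \tag{5}
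$$
The middle term is read as zero if $E=0$.

Let $B\in\mathcal K$ be the current matrix, initially $B_0$. Put $E=B-Q$ and $\xi=\eta/(24\kappa)$. Draw an $n\times s$ matrix $G$ with independent $N(0,1/s)$ entries, where $s=\lceil C\xi^{-2}\log n\rceil$. With $sp/2$ products, compute
$$
Y=E^{p/2}GG^TE^{p/2-1}.
$$
Let $u_i$ and $w_i$ be the lengths of the $i$th rows of $E^{p/2}$ and $E^{p/2-1}$. By the Johnson–Lindenstrauss estimate for inner products, with probability at least $1-1/n$ we have $|Y_{ij}-(E^{p-1})_{ij}|\le\xi u_iw_j$ for all $i,j$. Then every $K\in\mathcal K$ satisfies
$$
|\langle Y-E^{p-1},K\rangle|\le\xi\,u^T|K|w\le\xi\kappa\sqrt{\operatorname{tr}E^p\,\operatorname{tr}E^{p-2}}\le3\xi\kappa\|E\|_p^{p-1},
$$
where the last step is Hölder's inequality.

Let $K$ minimize $\langle Y,\cdot\rangle$ over $\mathcal K$. Comparing $K$ with $Q$ gives
$$
\langle E^{p-1},K-B\rangle\le-\|E\|_p^p+6\xi\kappa\|E\|_p^{p-1}.
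$$
Replace $B$ by $B+\alpha(K-B)$, where $\alpha=1/(1152p)$. Since $\|K-B\|_p\le6\eta$, inequality (5) shows that $f=\|B-Q\|_p^2$ obeys
$$
f_{\rm new}\le(1-2\alpha)f+12\alpha\xi\kappa\sqrt f+72p\alpha^2\eta^2\le(1-\alpha)f+\alpha\eta^2/8 .
$$
Initially $f\le9\eta^2$, so $f\le\eta^2/4$ after $5/\alpha$ steps. This completes the halving, at a cost of $O((\kappa/\eta)^2\log^3n)$ products.

The costs of successive halvings form a geometric series. There are $O(\log^2n)$ sketches in all, so all are accurate with probability at least $2/3$. ∎

**Theorem 2.6 (Upper Bound).** *For $n,\kappa\ge C$ and $e^{-\kappa}\le\varepsilon\le1/2$,*
$$
T(\varepsilon)\le C\min\{n,\ \sqrt\kappa\,\ell,\ \kappa^{2/5}\ell^{4/5}\log^{3/5}n\}.
$$

*Proof.* Reading $Q$ takes $n$ queries. For the other bounds, suppose that $\|B-Q\|\le\lambda$ with $\lambda\ge1$. Then $M=B+\lambda I$ satisfies $Q\preceq M\preceq3\lambda Q$. In the norm $\|\cdot\|_M$, the function $F$ is therefore $1$-smooth and $1/(3\lambda)$-strongly convex.

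Accelerated gradient projection in this norm gives [17, Theorem 10.42]
$$
F(x^k)-F^*\le2\big(1-(3\lambda)^{-1/2}\big)^k\,(F(x^0)-F^*).
$$
Each step takes one query, because the projection involves only the known matrix $M$. Thus $O(\sqrt\lambda\,\ell)$ further queries suffice.

The choice $B=0$, $\lambda=\kappa$ gives the second bound. For the third, take $\lambda=(\kappa^2\ell^{-1}\log^3n)^{2/5}\ge1$. Obtain $B$ from Lemma 2.5, or take $B=0$ if $\lambda>\kappa$. Both costs are $O(\kappa^{2/5}\ell^{4/5}\log^{3/5}n)$. ∎

### 2.4. A Lower Bound in Exponential Dimension

The next instance is block tridiagonal, with hidden permutations linking consecutive blocks. Solving it requires applying these permutations to a vector in order.

The difficulty is that one exact product reveals a whole permutation. Noise can prevent this, but nonnegativity and the norm bound force most entries of the noise to be tiny. We place larger noise on a sparse graph and show that it masks all queries, from both sides.

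Let $k,d\ge2$ be integers, let $q\ge dk^{11}$ be prime, and let $m=q^d$. Index the rows and columns of $m\times m$ matrices by $\mathbb F_q^d$. A *line of slope $t\in\mathbb F_q$* is a coset of $\mathbb F_q\cdot(1,t,\dots,t^{d-1})$. Let $\mathcal E$ be the set of pairs $(i,j)$ that lie on a common line, including those with $i=j$. Each row and column has at most $q^2$ positions in $\mathcal E$. Write
$$
\|Z\|_{\mathcal E}^2=\sum_{(i,j)\in\mathcal E}Z_{ij}^2.
$$

For $X,Y\in\mathbb R^{m\times k}$, knowing $MX$ and $M^TY$ is the same as knowing $\langle M,Z\rangle$ for all $Z$ in
$$
\Lambda(X,Y)=\{UX^T+YV^T:\ U,V\in\mathbb R^{m\times k}\}.
$$

**Lemma 2.7 (Masking).** *Let $X$ and $Y$ have rank $k$. There are an index set $S$ with $|S|\le12m/k^3$ and a subspace $\Lambda'\subseteq\Lambda(X,Y)$ of codimension at most $m/k^3$ with the following property. If $P'$ is a partial permutation matrix that vanishes on the rows and columns in $S$, then*
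$$
|\langle P',Z\rangle|\le\sqrt{2m}\,\|Z\|_{\mathcal E}\qquad\text{for all }Z\in\Lambda'.
$$

*Proof.* We may assume that any $k$ rows of $X$ are linearly independent, and likewise for $Y$. Indeed, such pairs are dense, and $\Lambda(X,Y)$ varies continuously on pairs of rank $k$. Along a subsequence of approximating pairs, $S$ is constant and $\Lambda'$ converges, so the conclusion passes to the limit.

*Step 1: normalization.* We use the multivariate $t$ estimator of scatter [18]. Let $\beta=k^{-4}$, and let $X_i\in\mathbb R^k$ be the $i$th row of $X$. For $B\succ0$ put
$$
\phi(B)=\frac1m\sum_i\log(1+X_i^TBX_i)-\beta\log\det B .
$$
By compactness there is $\omega>0$ such that every unit vector $z$ has $(X_i^Tz)^2\ge\omega$ for at least $m-k+1\ge m/2$ indices $i$. Taking $z$ to be a top eigenvector of $B$ gives
$$
\phi(B)\ge\sum_{j=1}^k\Big[\frac1{2k}\log\big(1+\omega\lambda_j(B)\big)-\beta\log\lambda_j(B)\Big].
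$$
Since $0<\beta<1/(2k)$, each summand tends to infinity at both ends of $(0,\infty)$. So $\phi$ has a minimizer $B$.

Replace $X$ by $XB^{1/2}$, which leaves $\Lambda(X,Y)$ unchanged. The stationarity condition becomes
$$
\frac1m\sum_if(i)=\beta I,\qquad f(i)=\frac{X_iX_i^T}{1+\|X_i\|^2}.
$$
Taking traces shows that at most $2k\beta m$ rows have $\|X_i\|>1$. Normalize $Y$ in the same way, and call the corresponding function $g$.

*Step 2: choice of a slope.* Averaging over lines of slope $t$ preserves the Fourier character with frequency $\zeta\in\mathbb F_q^d$ if $\sum_j\zeta_jt^{j-1}=0$, and annihilates it otherwise. For $\zeta\ne0$, fewer than $d$ slopes preserve it. Since $\|f(i)\|_F\le1$, Parseval's identity gives, for a uniformly random line $J$,
$$
\mathbb E\,\Big\|\frac1q\sum_{i\in J}f(i)-\beta I\Big\|_F^2\le\frac dq .
$$
The same holds for $g$. Call a line *bad* if either average differs from $\beta I$ by more than $\beta/2$ in Frobenius norm, and *good* otherwise. For some slope, the fraction of bad lines is at most $8d/(q\beta^2)\le8/k^3$.

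Fix this slope. Its $m/q$ lines partition the indices. On each good line $J$, the row submatrices satisfy
$$
X_J^TX_J\succeq\tfrac12q\beta I\succeq I,\qquad Y_J^TY_J\succeq I.
$$
Let $S$ consist of the indices on bad lines and the indices with $\|X_i\|>1$ or $\|Y_i\|>1$. Then $|S|\le12m/k^3$.

*Step 3: preventing cancellation.* Let $\Lambda'$ consist of the matrices $Z=UX^T+YV^T$ with $Y_J^TU_J=0$ for every line $J$ of the partition. Its codimension is at most $k^2m/q\le m/k^3$.

For such $Z$, the two terms of $Z_{JJ}=U_JX_J^T+Y_JV_J^T$ are orthogonal. Hence $\|Z_{JJ}\|_F^2\ge\|U_J\|_F^2+\|V_J\|_F^2$ on every good line. Finally,
$$
|\langle P',Z\rangle|\le\sum_{P'_{ij}=1}\big(|U_i^TX_j|+|Y_i^TV_j|\big)\le\sum_{i\notin S}\big(\|U_i\|+\|V_i\|\big)\le\sqrt{2m}\,\|Z\|_{\mathcal E}.\qquad∎
$$

Now set $\Omega_{ij}=q^{-4}$ on $\mathcal E$ and $\Omega_{ij}=q^{-4}/m$ elsewhere. A *masked permutation* is the random matrix
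$$
M=P+\Omega\circ(G+q\mathbf 1\mathbf 1^T), \tag{6}
$$
where $P$ is a uniform permutation matrix and $G$ is an independent standard Gaussian matrix. A *round* consists of one product $Mx$ and one product $M^Ty$.

**Lemma 2.8.** *Let $R$ be the record of queries and answers of a deterministic algorithm in at most $k$ rounds. There is an absolute constant $C_0\ge1$ such that*
$$
\mathrm I(P;R)\le C_0\Big(\frac kd+\frac1{k^2}\Big)m\log m .
$$
*Moreover, the law of $P$ given $R$ is a function of $R$ that does not depend on the algorithm.*

*Proof.* Let $\theta(P)_{ij}=P_{ij}/\Omega_{ij}$. After known terms are subtracted, round $t$ reveals the orthogonal projection of $\theta(P)+G$ onto a subspace $\mathcal U_t$. This subspace has dimension at most $2m$, is determined by the queries, and is orthogonal to the earlier subspaces.

Given $P$ and the past, the new projection of $G$ is standard Gaussian. The likelihood of $P$ is thus a product of Gaussian densities that can be written down from $R$. This proves the last assertion.

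Condition on the past at round $t$. Choose $X$ and $Y$ of rank $k$ whose column spaces contain all right and left queries so far, including the current ones. Then $\mathcal U_t\subseteq\Omega\circ\Lambda(X,Y)$. Apply Lemma 2.7, and write $P=P'+P''$, where $P''$ holds the entries whose row or column is in $S$. There are at most $m^{2|S|}$ values of $P''$, so revealing it gives at most $24k^{-3}m\log m$ information.

Given $P''$, the answer is the projection of $\theta(P')$ plus standard Gaussian noise. Split $\mathcal U_t$ orthogonally into $\mathcal U'=\mathcal U_t\cap(\Omega\circ\Lambda')$ and a subspace $\mathcal U''$ of dimension at most $m/k^3$. For $Z\in\Lambda'$,
$$
|\langle\theta(P'),\Omega\circ Z\rangle|=|\langle P',Z\rangle|\le q^4\sqrt{2m}\,\|\Omega\circ Z\|_F .
$$
So the signal in $\mathcal U'$ has squared length at most $2mq^8$. The signal in $\mathcal U''$ has squared length at most $\|\theta(P')\|_F^2\le m^3q^8$.

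A signal of squared length at most $\Gamma$ in $D$-dimensional standard Gaussian noise carries at most $\frac D2\log(1+\Gamma/D)$ information, and this bound increases with $D$. The information gained in the round is therefore at most
$$
\frac{24m\log m}{k^3}+m\log(1+q^8)+\frac m{2k^3}\log(1+m^3q^8).
$$
Sum over the rounds by the chain rule, and use $\log q=(\log m)/d$. ∎

The algorithm thus learns only a small fraction of the entropy of $P$. This can still be far more than the entropy of a sign vector. The next lemma shows that the fraction is what matters.

**Lemma 2.9.** *Let a permutation matrix $P$ and a vector $v\in\{\pm1\}^m$ be independent, with arbitrary laws. For $m\ge C$,*
$$
\mathrm H(Pv\mid v)\ge\mathrm H(v)-\frac2{\log m}\big(\log m!-\mathrm H(P)+m\big).
$$

*Proof.* Let $s=\lfloor\frac12\log_2m\rfloor\ge\frac12\log m$. Let $V$ be a matrix whose columns are $s$ independent copies of $v$, independent of $P$. Let $O(V)$ be its orbit under row permutations.

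Given $V$ and $PV$, there are $m!/|O(V)|$ possibilities for $P$. Hence
$$
s\,\mathrm H(Pv\mid v)\ge\mathrm H(PV\mid V)\ge\mathrm H(P)-\log m!+\mathbb E\log|O(V)|.
$$
An orbit is determined by the number of occurrences of each row pattern. So there are at most $(m+1)^{2^s}\le e^m$ orbits, and
$$
s\,\mathrm H(v)=\mathrm H(V)\le m+\mathbb E\log|O(V)|.
$$
Combine the two inequalities and divide by $s$. ∎

We now eliminate one round for each permutation, in the manner of pointer chasing [19]. Hidden permutations also appear in streaming lower bounds [20], and Gaussian channel bounds appear in adaptive sparse recovery [21].

**Theorem 2.10 (Exponential Dimension).** *Let $\kappa\ge C$, $0<\varepsilon\le1/2$ and $\log n\ge C\kappa\log^3(\kappa/\varepsilon)$. Then*
$$
T^+(\varepsilon)\ge c\sqrt\kappa\,\ell .
$$
*The bound remains true if $Q$ is also required to be diagonally dominant.*

*Proof.* By Lemma 2.2(b) with $j=\lceil10\ell^{-1}\log\kappa\rceil$, it suffices to treat $\varepsilon\le\kappa^{-10}$ with an instance of dimension $\exp(O(\kappa\ell^3))$.

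*The instance.* Let
$$
k=\lfloor\sqrt\kappa\,\ell/16\rfloor,\qquad d=\lceil100C_0k^2\rceil,\qquad a=\kappa/5,
$$
and choose a prime $q\in[1/\varepsilon,2/\varepsilon]$. Since $k\le\varepsilon^{-1/20}\ell$, the condition $q\ge dk^{11}$ holds for large $\kappa$.

Let $M_1,\dots,M_k$ be independent masked permutations, generated by the pairs $\Xi_j=(P_j,G_j)$. Let $Q$ be symmetric and block tridiagonal, with blocks indexed by $0,\dots,k$ and
$$
Q_{jj}=(2a+2)I,\qquad Q_{j,j-1}=aM_j.
$$
Its dimension is $(k+1)q^d=\exp(O(\kappa\ell^3))$. Let $\bar Q$ be the same matrix with $P_j$ in place of $M_j$. Then $2I\preceq\bar Q\preceq(4a+2)I$.

With probability at least $1-2km^2e^{-q^2/2}\ge0.99$, all entries of all $G_j$ lie in $[-q,q]$. In that case $M_j-P_j$ is nonnegative, with row and column sums at most $4/q$. Thus $Q-\bar Q$ is nonnegative, with row sums and norm at most $8a/q\le\sqrt\varepsilon$. It follows that $Q$ is nonnegative, diagonally dominant and in $\mathcal C$.

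*What a solution reveals.* Let $u_0$ be an independent uniform vector in $\{\pm1\}^m$. Put $u_j=P_ju_{j-1}$ and $b=(u_0,0,\dots,0)$. Define $\gamma>0$ by $\cosh\gamma=1+1/a$. Substitution shows that block $j$ of $\bar Q^{-1}b$ equals $(-1)^jc_ju_j$, where
$$
c_j=\frac{\sinh((k+1-j)\gamma)}{a\sinh((k+2)\gamma)}.
$$
For large $\kappa$ we have $1\le\gamma\sqrt\kappa\le4$. Hence
$$
c_k\ge\kappa^{-2}e^{-4k/\sqrt\kappa}\ge\varepsilon^{9/20}\ge20\sqrt\varepsilon.
$$

Suppose that $k-2$ queries suffice for the NNQP. By Lemma 2.2(a), some deterministic algorithm with $k-1$ products finds, with probability at least $0.6$, a vector $z$ with
$$
\|z-\bar Q^{-1}b\|\le\|z-Q^{-1}b\|+\|Q^{-1}(\bar Q-Q)\bar Q^{-1}b\|\le2\sqrt{\varepsilon m}.
$$
The signs of its last block then give $u_k$ with at most $4\varepsilon m/c_k^2\le m/100$ errors.

A product with $Q$ can be computed from one round with each $M_j$. Let $\mathcal T_t$ consist of $u_0$ and the records of the first $t$ rounds with all the $M_j$. For $0\le t\le k-1$ put
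$$
\Delta_t=m\log2-\mathrm H(u_{t+1}\mid\mathcal T_t,\Xi_{t+2},\dots,\Xi_k).
$$
A Hamming ball of radius $m/100$ has at most $e^{0.06m}$ points. Fano's inequality therefore gives
$$
\Delta_{k-1}\ge0.6(\log2-0.06)m-\log2>m/3. \tag{7}
$$

*What the queries reveal.* Given $u_0$, the vector $u_1$ is uniform among sign vectors with the same sum. So $\Delta_0\le\log(m+1)$.

For $1\le t\le k-1$, let $R$ be the record of the first $t$ rounds with $M_{t+1}$ alone. Let $\mathcal O$ consist of $u_0$ and all $\Xi_j$ with $j\ne t+1$. We use three facts.

1. The queries of round $t$ are determined by $\mathcal T_{t-1}$. So $R$ is a function of $(\mathcal T_{t-1},\Xi_{t+1})$, and $\mathrm H(u_t\mid R)\ge m\log2-\Delta_{t-1}$.

2. For fixed $\mathcal O$, the record $R$ comes from a deterministic algorithm querying $M_{t+1}$. By the last assertion of Lemma 2.8, $P_{t+1}$ and $\mathcal O$ are independent given $R$. Since $P_{t+1}$ is also independent of $\mathcal O$, we have $\mathrm I(P_{t+1};R)\le\mathrm I(P_{t+1};R\mid\mathcal O)$, and Lemma 2.8 bounds the right side.

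3. Both $\mathcal T_t$ and $u_t$ are functions of $(\mathcal O,R)$. Together with the second fact, this gives
$$
m\log2-\Delta_t\ge\mathrm H(u_{t+1}\mid\mathcal O,R)=\mathrm H(P_{t+1}u_t\mid u_t,R).
$$

Apply Lemma 2.9 conditionally on $R$, and average. Since $\log m!-\mathrm H(P_{t+1}\mid R)=\mathrm I(P_{t+1};R)$, we obtain
$$
\Delta_t\le\Delta_{t-1}+2C_0\Big(\frac kd+\frac1{k^2}\Big)m+\frac{2m}{\log m}.
$$
Summing over $t$ and using $\log m\ge d\ge100C_0k^2$ gives
$$
\Delta_{k-1}\le\log(m+1)+\frac m{50}+O\Big(\frac mk\Big)<\frac m{10}
$$
for large $\kappa$. This contradicts (7), so at least $k-1$ queries are needed. ∎

## 3. Applications

The experiments of [1] involve a nonnegative data matrix (super-resolution) and a graph Laplacian (image labeling). Theorem 2.10 applies to both sign structures. The hard instances are not convolutions or pixel grids, and we make no claim about those narrower classes.

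### 3.1. Least Squares with Nonnegative Data

A nonnegative diagonally dominant matrix can be written as
$$
Q=\sum_{i<j}Q_{ij}(e_i+e_j)(e_i+e_j)^T+\sum_i\Big(Q_{ii}-\sum_{j\ne i}Q_{ij}\Big)e_ie_i^T .
$$
Hence $Q=A^TA$ with $A$ nonnegative. In Lemma 2.2(a) we have $h=Qx^*$ with $x^*\ge0$, so $h=A^Ty$ for the nonnegative vector $y=Ax^*$. Theorem 2.10 therefore holds for consistent least squares problems with nonnegative data, accessed through $h$ and products with $A^TA$. This is the information used by the iteration of [2].

### 3.2. Graph Laplacians

The next result shows that a power of $\log n$ is necessary in the Laplacian recovery theorem of [10], even in exact arithmetic.

**Corollary 3.1.** *Let $n\ge C$. Suppose that, for every weighted graph Laplacian $L$ on $n$ vertices, an algorithm finds $\tilde L$ with $L\preceq\tilde L\preceq2L$ with probability at least $2/3$. Then it needs at least $c(\log n)^{1/2}(\log\log n)^{-3/2}$ products with $L$ in the worst case.*

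*Proof.* Change the sign of the variables in the odd blocks of the instance in Theorem 2.10. The off-diagonal entries become nonpositive, and $Q^+$ becomes a known diagonal matrix. The same proof thus applies to the diagonally dominant matrices in $\mathcal C$ with nonpositive off-diagonal entries.

Each such matrix is $L+\operatorname{diag}(Q\mathbf 1)$ for a Laplacian $L$, with $Q\mathbf 1\ge0$. One query finds the diagonal term, after which each query supplies a product with $L$. The matrix $M=\tilde L+\operatorname{diag}(Q\mathbf 1)$ satisfies $Q\preceq M\preceq2Q$. As in Theorem 2.6, $O(1)$ further queries give accuracy $1/2$. Now apply the lower bound with $\kappa=c\log n/(\log\log n)^3$. ∎

## 4. Summary

Up to logarithmic factors, and in the parameter range of (3), the best randomized method built from the products in (2) needs $\min\{n,\kappa^{2/5}\ell^{4/5}\}$ of them. Among bounds independent of the dimension, $\sqrt\kappa\,\ell$ is optimal, even for nonnegative diagonally dominant matrices.

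Two questions remain open. For fixed accuracy, the dimension at which the square-root law takes over lies between $\exp(c\kappa^{1/6})$ and $\exp(C\kappa\log^3\kappa)$, and we have not determined the exponent. Also, our upper bound stores dense matrices and solves large convex subproblems. We do not know whether the exponent $2/5$ can be reached with the small storage of a multiplicative iteration.

## References

1. X. Xiao and D. Chen. Multiplicative iteration for nonnegative quadratic programming. arXiv:1406.1008, 2014.
2. M. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Trans. Med. Imaging* 5, 1986.
3. F. Sha, Y. Lin, L. Saul and D. Lee. Multiplicative updates for nonnegative quadratic programming. *Neural Computation* 19, 2007.
4. M. Brand and D. Chen. Parallel quadratic programming for image processing. *ICIP*, 2011.
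5. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
6. M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv preprint, 2018.
7. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
8. M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
9. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
10. A. Jambulapati, K. Shiragur and A. Sidford. Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. arXiv:1812.06295, 2018. Merged, with J. Li, C. Musco and K. Tian, into arXiv:2310.18265.
11. W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
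12. E. Paquette and T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.* 76, 2023.
13. R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
14. N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
15. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv preprint, 2013.
16. K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
17. A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
18. J. Kent and D. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.
19. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
20. S. Assadi and J. Sundaresan. Hidden permutations to the rescue: multi-pass streaming lower bounds for approximate matchings. *FOCS*, 2023.
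21. E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
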